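# A Weyl law for the minimax entropy risk, and the local structure of least favorable priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Jeffreys' prior maximizes the mutual information between parameter and sample in the limit, whereas the maximizers at a finite sample size $n$ are typically discrete. We determine what the exact maximizers look like on the scale $n^{-1/2}$, and how much they gain. The setting is a smooth, identifiable $d$-parameter family with nonsingular Fisher information and moment bounds, restricted to a compact set $K$ inside the parameter space.

We show that the rescaled least favorable prior has local limits that depend only on the local limits of $K$. At a smooth boundary point the limit is a universal sequence of discrete layers. If $K$ has a Lipschitz boundary, the term of order $n^{-1/2}$ in the minimax risk is a universal constant times the ratio of Fisher surface area to Fisher volume, and no fixed prior attains it. If the boundary is smooth, we also find the term of order $1/n$, which involves mean curvature and skewness.

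For normal means restricted to a convex polytope, the exponential of the minimax risk is a polynomial in $\sqrt n$ up to a stretched exponential error. For normal means in any compact set with interior, the least favorable prior has at least $cn^{2d/3}$ support points.

*AMS Subject Classification:* Primary 62C20, 62B10; secondary 62F15, 94A40.

*Key words:* Minimax risk; Jeffreys' prior; reference priors; least favorable priors; channel capacity; redundancy; boundary layer.

## 1. Introduction

Bernardo (1979) proposed choosing a prior by maximizing the mutual information between the parameter and the data. Clarke and Barron (1994) proved that, in smooth families, Jeffreys' prior attains the maximum asymptotically, and they evaluated the minimax risk up to $o(1)$. They also noted two things that this limit does not explain. The exactly least favorable priors are typically discrete (Berger et al., 1989; Zhang, 1994). In addition, their risk formula need not hold on the boundary of the parameter set, a difficulty they avoided by enlarging the set.

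We show that these two facts are closely connected. On the scale that the data can resolve, discreteness survives only next to the boundary. There it takes a form that does not depend on the family, and this form determines the next terms of the minimax risk.

To fix notation, let $\{p_\theta:\theta\in\Omega\subset\mathbb R^d\}$ be a family of densities with Fisher information $I(\theta)$, and let $p_\theta^n$ be the density of $n$ independent observations. For a finite measure $\mu$ put $m_\mu=\int p_\theta^n\,d\mu$. We write $D(p\|q)=\int p\log(p/q)$ even if $q$ is not normalized. For a compact $K\subset\Omega$, the Bayes risk of a prior $w$ on $K$ and the minimax risk are
$$R_n(w)=\int D(p_\theta^n\|m_w)\,dw,\qquad R_n=\inf_{q_n}\sup_{\theta\in K}D(p_\theta^n\|q_n)=\sup_wR_n(w),$$
where $q_n$ ranges over probability densities. A prior attaining the last supremum is *least favorable*. Let $dV=j(\theta)\,d\theta$, with $j=\sqrt{\det I}$, be the volume of the Fisher metric, and let $A$ be the corresponding surface area.

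Our first aim is to describe the exact least favorable priors. They converge weakly to Jeffreys' prior (Scholl, 1998), but a posterior distribution only sees a neighborhood of radius $n^{-1/2}$, about which weak convergence says nothing. We associate a unique equilibrium measure with every nonempty closed subset of $\mathbb R^d$, and prove that these measures are the local limits. The main step is a locality theorem: the optimal output of a Gaussian channel at a given point is almost unaffected by distant changes in the set of allowed inputs.

Our second aim is the expansion
$$e^{R_n}=\Big(\frac n{2\pi e}\Big)^{d/2}\Big\{V(K)+\frac{\kappa_1A(\partial K)}{\sqrt n}+\frac{\Gamma}{n}+o\Big(\frac1n\Big)\Big\}\tag{1.1}$$
for regular families and smooth $\partial K$. Here $\kappa_1$ is a universal constant and $\Gamma$ is an integral of local quantities. The first term is that of Clarke and Barron. The formula has the structure of the Weyl expansion of a heat trace (Kac, 1966), although it concerns a nonlinear optimization. Our third aim is to go further for normal means, where polytopes can be treated to all orders.

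Higher order terms are known for the minimax *regret*, which is given by an explicit integral; see Dowty (2015). Mourtada (2023) identified the Gaussian regret of a convex body with the logarithm of a sum of intrinsic volumes. The minimax risk has no such integral representation. Boundary modifications of Jeffreys' prior were used by Xie and Barron (1997) for the risk, and by Takeuchi and Barron (2024) for the regret, to obtain minimaxity up to $o(1)$.

For a single normal mean the problem is the amplitude constrained channel of Smith (1971), whose capacity is determined up to $O(n^{-1/2})$ by classical bounds (McKellips, 2004). Abbott and Machta (2019) found numerically that the first few atoms settle at fixed distances from an endpoint. They also predicted that the number of atoms has order $n^{2d/3}$. For $d=1$, Firdaus et al. (2026) proved a lower bound of this order from the local flatness of the optimal output. The preprints arXiv:2612.08808 and arXiv:2612.10235 study the scalar support in finer detail. We claim no novelty where our results, specialized to one normal mean, overlap with those works. Our concern is with general families, dimensions and sets.

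Section 2 states the results. Sections 3 to 6 contain the proofs, and Section 7 gives interpretations.

## 2. Conditions and statements of the main results

**Condition 1.** The set $\Omega$ is open and connected, and $p_\theta(x)$ is positive and infinitely differentiable in $\theta$. For each compact $\Omega_0\subset\Omega$, each multi-index $\alpha\ne0$ and each $a>0$,
$$\sup_{\theta\in\Omega_0}E_\theta\sup_{\theta'\in\Omega_0}|\partial^\alpha\log p_{\theta'}(X)|^a<\infty .$$

**Condition 2.** The matrix $I(\theta)$ is positive definite, and distinct parameters give distinct distributions.

Condition 1 permits differentiation under the integral sign, so $I$ is smooth and the Bartlett identities hold. Both conditions are met by minimal regular exponential families, their smooth embedded submodels, and the Student and logistic location-scale families. The next condition is needed only for Theorem 3 and its corollary.

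**Condition 3.** Near each of its boundary points, $K$ is, after a rotation, the region on and above the graph of a Lipschitz function.

For $d=1$ this means that $K$ is a finite union of intervals, and $A$ counts endpoints. Put $c_n=\frac d2\log\frac n{2\pi e}$, and let $w^*=V|_K/V(K)$ be Jeffreys' prior. For comparison we recall the first order result.

**Theorem 0** (Clarke and Barron, 1994). *Under Conditions 1–3, both $R_n$ and $R_n(w^*)$ equal $c_n+\log V(K)+o(1)$.*

Let $\varphi_s$ be the $N(0,s\,\mathrm{Id})$ density and $\varphi=\varphi_1$. For a nonzero measure $\mu$ on $\mathbb R^d$ with $\sup_x\mu(B(x,1))<\infty$, define
$$q_\mu=\varphi*\mu,\qquad U_\mu=\varphi*\log q_\mu .$$
We call $\mu$ an *equilibrium measure* of a closed set $T$ if
$$\operatorname{supp}\mu\subset T,\qquad U_\mu\ge0\ \text{on }T,\qquad U_\mu=0\ \text{on }\operatorname{supp}\mu .$$

**Theorem 1.** *Every nonempty closed $T\subset\mathbb R^d$ has exactly one equilibrium measure $\mu_T$. With $q_T=\varphi*\mu_T$, and positive constants depending only on $d$,*
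$$|q_T(x)-q_{T'}(x)|\le Ce^{-cr^{1/2}}\quad\text{if }T\cap B(x,r)=T'\cap B(x,r),\tag{2.1}$$
$$|q_T(x)-1|\le Ce^{-cr^{2/3}}\quad\text{if }B(x,r)\subset T.\tag{2.2}$$
*The equilibrium measure of $\mathbb R^d$ is Lebesgue measure. That of the half-line $[0,\infty)$ has the form*
$$\nu=\sum_{i\ge0}a_i\delta_{x_i},\qquad a_i>0,\quad 0=x_0<x_1<\cdots\to\infty,\quad x_{i+1}-x_i\to0 .$$
*That of $[0,\infty)\times\mathbb R^{d-1}$ is the product of $\nu$ and Lebesgue measure.*

For closed sets, $T_n\to T$ means that every point of $T$ is a limit of points $y_n\in T_n$, and every cluster point of a sequence $y_n\in T_n$ lies in $T$. Any sequence of closed sets containing the origin has a convergent subsequence. The next theorem therefore applies near every point of every compact set.

**Theorem 2.** *Assume Conditions 1 and 2. Let $K\subset\Omega$ be compact, let $w_n$ be least favorable for sample size $n$, and let $\theta_n\in K$. Suppose that the images of $K$ under*
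$$\theta\mapsto\sqrt n\,I(\theta_n)^{1/2}(\theta-\theta_n)$$
*converge to $T$. Then the images of the measures $(2\pi e)^{d/2}e^{R_n}w_n$ under the same maps converge vaguely to $\mu_T$.*

The constants in (1.1) come from the half-line. Let $g=\varphi*\nu$, let $1_+$ be the indicator of $[0,\infty)$, and let $\Phi$ be the normal distribution function. Define
$$\kappa_0=-\int\Phi\log\Phi,\qquad\kappa_1=\int(g-1_+),$$
$$\kappa_2=\frac12-\int y\,(g-1_+)(y)\,dy,\qquad\kappa_3=\frac1{24}\int\frac{(g')^3}{g^2}.$$

Let $\rho$ be the signed Fisher distance to $\partial K$, positive inside $K$. Where $\rho$ is smooth, put
$$H=-\Delta\rho,\qquad \tau=E_\theta(\partial_e\log p_\theta)^3,$$
where $\Delta$ is the Laplace–Beltrami operator and $e$ is the unit gradient of $\rho$. On $\partial K$, $H$ is the sum of the principal curvatures, and $\tau$ is the skewness of the score in the inward normal direction.

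Finally, let $b(\theta)$ be the coefficient of $1/n$ in the risk of the Jeffreys mixture at an interior point. It is obtained by Laplace's method in Lemma 3 and does not depend on $K$.

**Theorem 3.** *Under Conditions 1–3,*
$$R_n=c_n+\log V(K)+\frac{\kappa_1A(\partial K)}{V(K)\sqrt n}+o(n^{-1/2}).\tag{2.3}$$
*The same formula holds for $R_n(w^*)$ with $\kappa_0$ in place of $\kappa_1$, and $\kappa_0<\kappa_1$. If in addition $\partial K$ is infinitely differentiable, then (1.1) holds with*
$$\Gamma=\int_Kb\,dV+\int_{\partial K}(\kappa_2H+\kappa_3\tau)\,dA.\tag{2.4}$$

**Corollary 1.** *Assume Conditions 1–3. Every prior $w$ on $K$ that does not depend on $n$ satisfies*
$$\liminf_{n\to\infty}\sqrt n\,\{R_n-R_n(w)\}\ge(\kappa_1-\kappa_0)\frac{A(\partial K)}{V(K)}>0 .$$
*For least favorable priors $w_n$, and continuous $\psi$ with compact support,*
$$\sqrt n\int\psi(\sqrt n\,\rho)\,dw_n\to\frac{A(\partial K)}{V(K)}\sum_ia_i\psi(x_i).$$

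**Theorem 4.** *Let $p_\theta$ be the $N(\theta,\mathrm{Id})$ density on $\mathbb R^d$.*

*(i) If $K$ is a convex polytope with nonempty interior, there is a polynomial $P_K(t)=V(K)t^d+\kappa_1A(\partial K)t^{d-1}+\cdots$ such that*
$$(2\pi e)^{d/2}e^{R_n}=P_K(\sqrt n)+O(e^{-cn^{1/4}}),\qquad c=c(K)>0.$$

*(ii) For any compact $K$, the least favorable prior is unique. Each point at distance $s>0$ from the complement of $K$ lies within $C_dn^{-2/3}s^{-1/3}$ of its support. If $K$ has nonempty interior, the support therefore has at least $c(K)n^{2d/3}$ points, with $c(K)>0$.*

**Remark.** We have no closed form for $\nu$. The computations of Abbott and Machta suggest $x_1\approx2.72$ and $x_2\approx4.89$. Numerically $\kappa_0\approx0.903$, and McKellips' bound gives $\kappa_1\le\sqrt{\pi e/2}\approx2.066$.

We use the standard characterization of least favorable priors (Kemperman, 1974; Haussler, 1997). Under Condition 1, $R_n(w)$ is weakly upper semicontinuous, so a maximizer $w_n$ exists. Every maximizer satisfies
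$$D(p_\theta^n\|m_{w_n})\le R_n\ \text{ on }K,\quad\text{with equality }w_n\text{-almost everywhere}.\tag{2.5}$$

The idea behind the proofs is to drop the normalization of the prior. Put
$$N_n=e^{R_n-c_n},\qquad\mu_n=N_nw_n .$$
Then (2.5) reads $D(p_\theta^n\|m_{\mu_n})\le c_n$. The global unknown $R_n$ has disappeared from this condition, and is recovered from the total mass of $\mu_n$. After rescaling, the condition becomes the definition of an equilibrium measure. If that measure is determined locally, its mass should be an integral of local quantities. The difficulty is that Gaussian convolution has no bounded inverse, so local determination is far from automatic.

## 3. Proof of Theorem 1

Constants in this section depend only on $d$.

**Lemma 1.** *If $\mu$ is an equilibrium measure of $T$, then for all $x\in T$ and $y\in\mathbb R^d$,*
$$\mu(B(y,1))\le C,\qquad\mu(B(x,C))\ge c,\qquad-C(1+|y-x|^2)\le\log q_\mu(y)\le C .$$

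*Proof.* For $z\in\operatorname{supp}\mu$ we have $q_\mu(y)\ge c\,\mu(B(z,2))e^{-(|y-z|+2)^2/2}$. Hence $0=U_\mu(z)\ge\log\mu(B(z,2))-C$, which gives both upper bounds. For $x\in T$, Jensen's inequality and $U_\mu(x)\ge0$ give $\varphi_2*\mu(x)\ge1$. The mass outside a large ball $B(x,C)$ contributes at most $1/2$ to this, and both lower bounds follow. ∎

The next lemma is a weighted Bernstein inequality. Estimates in a similar spirit for normal mixtures appear in Jiang and Zhang (2009).

**Lemma 2.** *Let $F=\varphi_s*\sigma$, where $s\in[\frac12,1]$ and $\sigma$ is a signed measure with $|\sigma|(B(y,1))\le C$ for all $y$. Let $\omega>0$ be integrable, with $\log\omega$ Lipschitz with constant $\beta\ge1$. Then for all $k\ge1$, with norms in $L^2(\omega)$,*
$$\|\nabla F\|\le Ck\beta\|F\|+Ce^{-c_0k^2}\|1\| .$$

*Proof.* Take a Schwartz function $\psi$ with $0\le\hat\psi\le1$ and $\hat\psi=1$ on $B(0,2)$. Put
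$$\zeta(z)=(k\beta)^d\psi(k\beta z)e^{-\beta^2|z|^2/2}.$$
Then $\hat\zeta(\xi)=E\hat\psi((\xi+\beta Z)/k\beta)$ for a standard normal $Z$. Thus $0\le\hat\zeta\le1$, and $1-\hat\zeta(\xi)\le P(|Z|>k)$ for $|\xi|\le k$.

Let $v=\nabla\varphi_{1/4}-\zeta*\nabla\varphi_{1/4}$. By Plancherel's theorem its norm in $L^2(dz)$ is at most $Ce^{-ck^2}$. The norm of $(1+|z|)^{d+1}v$ in $L^2(dz)$ is bounded. Two applications of the Cauchy–Schwarz inequality give $\int|v|\le Ce^{-c_0k^2}$. Now
$$\nabla F=\nabla\zeta*F+v*(\varphi_{s-1/4}*\sigma).$$
The second term is uniformly $O(e^{-c_0k^2})$. The first has norm at most $\|F\|\int|\nabla\zeta|e^{\beta|z|/2}dz\le Ck\beta\|F\|$. ∎

### 3.1. Locality

Let $\mu_1,\mu_2$ be any equilibrium measures of two sets that agree in $B=B(0,r)$. Write $q_i,U_i$ for the associated functions. We may assume that $r$ is large. We may also assume that the sets meet $B$, since otherwise $q_i(0)\le Ce^{-r^2/4}$. Put
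$$\sigma=\mu_1-\mu_2,\qquad f=q_1-q_2,\qquad\bar q=q_1+q_2,\qquad\ell=\log(q_1/q_2).$$
Then $|f|=\bar q\tanh(|\ell|/2)$ and $\ell f\ge2f^2/\bar q$. By Lemma 1, $|\ell(y)|+|U_i(y)|\le C(r^2+|y|^2)$.

Let $\beta_0=1$ if $\mu_2$ is Lebesgue measure, which is an equilibrium measure of $\mathbb R^d$, and let $\beta_0=k$ otherwise. Define $k$ by $k^3\beta_0=\delta r$, for a small constant $\delta$. Put $a=k^2/r^2$ and $s=1-a$. We write $\mathcal N$ for any quantity that is $O(e^{-ck^2})$. This notation absorbs powers of $r$.

On $B$ the equilibrium conditions give
$$(U_1-U_2)\,d\sigma=-U_2\,d\mu_1-U_1\,d\mu_2\le0 .$$
Therefore $\int e^{-a|x|^2/2s}(U_1-U_2)\,d\sigma\le\mathcal N$. We rewrite this using $U_1-U_2=\varphi*\ell$ and the identity
$$e^{-a|x|^2/2s}\varphi(y-x)=s^{d/2}e^{-a|y|^2/2}\varphi_s(sy-x).$$
With $F=\varphi_s*\sigma$ and $h(y)=F(sy)-f(y)$, the result is
$$\mathcal E:=\int_Be^{-a|y|^2/2}\,\ell f\,dy\le\int_Be^{-a|y|^2/2}|\ell h|\,dy+\mathcal N.\tag{3.1}$$

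Let $\eta=\exp\{-\min(c_0,\frac14)k^2\}$. For $y\in B$ and $|y-x|\le k$, the ratio $\varphi_s(sy-x)/\varphi(y-x)$ is $1+O(k^3/r)$. Hence $|h|\le C\delta\bar q+C\eta$ on $B$. For small $\delta$ it follows that
$$|\ell h|\le\tfrac12\ell f+\frac{Ch^2}{\bar q+\eta}+C\eta|\ell|\qquad\text{on }B.\tag{3.2}$$
Indeed, if $\bar q\le\eta$ then $|h|\le C\eta$. If $|\ell|>1$ then $|h|\le|f|/2+C\eta$. In the remaining case $\ell f\ge c\ell^2(\bar q+\eta)$, and the arithmetic-geometric mean inequality applies.

Let $W=e^{-a|y|^2/2}$ on $B$ and $W=e^{-ar|y|+ar^2/2}$ outside $B$, and put $\omega=W/(\bar q+\eta)$. Splitting the integral for $\nabla\bar q$ at $|y-x|=k$ gives $|\nabla\bar q|\le k\bar q+C\eta$. If $\mu_2$ is Lebesgue measure, then $\bar q\ge1$ and $|\nabla\bar q|\le C$. In both cases $\log\omega$ is Lipschitz with constant $C\beta_0$. With norms in $L^2(\omega)$, (3.1) and (3.2) give the first inequality below, and $\ell f\ge2f^2/\bar q$ gives the second:
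$$\mathcal E\le C\|h1_B\|^2+\mathcal N,\qquad\|f\|^2\le\tfrac12\mathcal E+\mathcal N.\tag{3.3}$$

Note that $f=\varphi_a*F$, that $\sqrt a\le ar$, and that $\beta_0ar\le\delta$. Integrating $\nabla F$ along segments and applying Lemma 2, we obtain
$$\|(F(s\,\cdot)-F)1_B\|+\|F-f\|\le Car\|\nabla F\|\le C\delta\|F\|+\mathcal N .$$
For small $\delta$ this implies $\|F\|\le2\|f\|+\mathcal N$, and then $\|h1_B\|\le C\delta\|f\|+\mathcal N$. By (3.3), $\mathcal E\le C\delta^2\mathcal E+\mathcal N$, so $\mathcal E=\mathcal N$.

In particular $\int_{B(0,1)}f^2=\mathcal N$. Since $f$ is bounded and Lipschitz, $|f(0)|=\mathcal N$. As $k^2$ is a constant times $r^{1/2}$, or times $r^{2/3}$ in the Lebesgue case, this proves (2.1) and (2.2) for arbitrary equilibrium measures.

### 3.2. Uniqueness and existence

For two equilibrium measures of the same set, letting $r\to\infty$ gives $\varphi*\mu_1=\varphi*\mu_2$. Taking Fourier transforms gives $\mu_1=\mu_2$.

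For compact $T$, apply (2.5) to the normal location family with $n=1$. It shows that $(2\pi e)^{d/2}e^{R_1}w_1$ is an equilibrium measure.

Now suppose that $T_i\to T\ne\emptyset$ and that each $T_i$ has an equilibrium measure. By Lemma 1 a subsequence of these measures converges vaguely to a nonzero measure. By dominated convergence their functions $U$ converge locally uniformly, so the limit is an equilibrium measure of $T$. Taking $T_i=T\cap\overline{B(0,i)}$ proves existence. The argument also shows that $\mu_T$ depends continuously on $T$.

### 3.3. The half-line

A product of equilibrium measures is an equilibrium measure of the product set, so only $\nu$ remains. Write $U=U_\nu$. This function is real analytic and tends to $-\infty$ at $-\infty$. Its zeros are therefore isolated, and $\nu$ is discrete. By (2.2), the translates $\nu(t+\cdot)$ converge vaguely to Lebesgue measure as $t\to\infty$. Hence there are infinitely many atoms, and their spacings tend to zero.

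The quantity $y+g'(y)/g(y)$ is an average of the atoms with positive weights, so it exceeds $x_0$. Averaging over $y\sim N(x_0,1)$ gives $U'(x_0)>0$. Since $U(x_0)=0$ and $U\ge0$ on $[0,\infty)$, we must have $x_0=0$. This completes the proof of Theorem 1. ∎

We record some consequences for later use. The derivatives of $g$ are bounded and have Gaussian decay at $-\infty$. By (2.2) and interpolation, $g-1$, $\log g$ and their derivatives decay faster than any power at $+\infty$. The derivatives of $\log g$ have polynomial growth, as one sees from Lemma 1 by splitting the integral for $g^{(i)}(y)$ at $|y-x|=C(1+|y|)$. Fubini's theorem and integration by parts give
$$\int U'\,d\nu=\int g'=1,\qquad\int U'''\,d\nu=\int g\,(\log g)'''=12\kappa_3.\tag{3.4}$$

Put $\Psi(r)=r-r\log r$ and $\Lambda(r,s)=r\log(r/s)-r+s$. Then
$$\Psi(r)=s-r\log s-\Lambda(r,s),\qquad0\le\Lambda(r,s)\le(r-s)^2/s.\tag{3.5}$$
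For a measure $\nu'$ on $[0,\infty)$ let $\kappa(\nu')=\int\{\Psi(\varphi*\nu')-1_+\}$. Call a nonnegative step function $f$ a *profile* if it vanishes on $(-\infty,0)$ and equals 1 near $+\infty$. For $\nu'=\nu$, or $\nu'=f\,dx$ with $f$ a profile, (3.5) with $s=g$ gives
$$\kappa(\nu')=\kappa_1-\int U\,d\nu'-\int\Lambda(\varphi*\nu',g).$$
Hence $\kappa(\nu)=\kappa_1$ and $\kappa_0=\kappa(1_+dx)<\kappa_1$. Moreover,
$$\sup_{f\text{ a profile}}\kappa(f\,dx)=\kappa_1.\tag{3.6}$$

To prove (3.6), replace $\nu$ by Lebesgue measure on $(L,\infty)$, and let $g_L$ be the resulting convolution with $\varphi$. Then
$$|g_L-g|(y)\le Ce^{-(y-L)^2/4}+|g(y)-1|1_{y>L}.$$
Also $(g_L-g)(L+z)\to0$ for each $z$, by the convergence of the translates of $\nu$. Thus $\int|g_L-g|^{1/2}\to0$. This suffices because $\Psi$ is Hölder continuous of order $1/2$ on bounded sets. Finally, spread each of the finitely many remaining atoms over a short interval to its right, and use dominated convergence.

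## 4. Proof of Theorem 2

Fix compact sets $K_1,K_2\subset\Omega$ with $K\subset\operatorname{int}K_1$ and $K_1\subset\operatorname{int}K_2$, where $K_2$ is a finite union of balls. Let $m=\int_{K_2}p_\theta^n\,dV$, and let $\Pi$ be the corresponding posterior.

Put $\varepsilon=n^{-1/2}$. When $\theta$ is the true value, we use the coordinate $u=I(\theta)^{1/2}(\theta'-\theta)/\varepsilon$ and write $L(u)=\log(p^n_{\theta'}/p^n_\theta)$. Derivatives at $\theta$ are taken in the coordinates $I(\theta)^{1/2}\theta'$. Let $S_i$ be $n^{-1/2}$ times the centered sum of the $i$th derivatives of $\log p_\theta$ over the sample. Put $Z=S_1$ and $S=(S_1,\dots,S_4)$, and let $\mathsf B$ be the expected third derivative.

Let $\lambda=n^\eta$ for a small fixed $\eta>0$. We write $\tilde O(x)$ for $O(\lambda^Cx)$, with $C$ independent of $\eta$. This notation is used finitely often, and $\eta$ is chosen so that each such $\lambda^C$ is $o(n^{1/4})$. A quantity is *negligible* if it is uniformly $O(n^{-a})$ for every $a$. The following lemma refines the Laplace argument of Clarke and Barron (1990).

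**Lemma 3.** *For $\theta\in K_2$ there are events $G$, whose complements have negligible probability, on which $|S|\le\lambda$ and*
$$L(u)=u\cdot Z-\tfrac12|u|^2+\tilde O(\varepsilon)\ \ (|u|\le\lambda^2),\qquad L(u)\le-c\lambda^4\ \ (|u|>\lambda^2,\ \theta'\in K_2).\tag{4.1}$$
*For every $a>0$,*
$$\sup_n\sup_{\theta\in K_2}E_\theta\int|u|^a\,d\Pi<\infty.\tag{4.2}$$
*For $\theta\in K_1$, on $G$, the posterior density at $|u|\le\lambda^2$ is*
$$\varphi(u-Z)\{1+\varepsilon(P_1(u)-\varphi*P_1(Z))+\tilde O(\varepsilon^2)\},\tag{4.3}$$
*where $P_1(u)=\frac12S_2[u,u]+\frac16\mathsf B[u,u,u]+u\cdot\nabla\log j$. There is a continuous function $b$ such that, uniformly on $K_1$,*
$$D(p_\theta^n\|m)=c_n+\varepsilon^2b(\theta)+o(\varepsilon^2).\tag{4.4}$$

*Proof.* Let $M(x)$ bound the derivatives of $\log p_\theta(x)$ of orders one to five near $K_2$, and also its Lipschitz constant on $K_2$. By Condition 1 we may take $M$ to have all moments. Put $M_n=\sum M(X_i)$. Moment inequalities for sums show that $|S|\le\lambda$ and $M_n\le Cn$ outside an event of negligible probability. When these bounds hold, Taylor's formula gives, for $|u|\le\lambda^2$,
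$$L(u)+\log\frac{j(\theta')}{j(\theta)}=u\cdot Z-\tfrac12|u|^2+\varepsilon P_1(u)+\varepsilon^2P_2(u)+\tilde O(\varepsilon^3),\tag{4.5}$$
where $P_2$ is a polynomial in $(u,S)$.

Condition 2, Fatou's lemma and compactness give $\int\sqrt{p_\theta p_{\theta'}}\le\exp(-c|\theta-\theta'|^2)$ on $K_2$. Hence $P_\theta(L(u)\ge-c|u|^2)\le e^{-c|u|^2/2}$ for some $c>0$. Apply this on an $n^{-2}$-net of $\{\theta'\in K_2:|u|>\lambda^2\}$, and use $M_n\le Cn$ between net points. This defines $G$ and proves (4.1).

On $G$, the integral of $e^L$ over $\{|u|\le1,\ \theta'\in K_2\}$ is at least $ce^{-|Z|}$. Thus (4.1) gives $\int|u|^ad\Pi\le C(1+|Z|)^a$. Off $G$ we have $|u|\le C\sqrt n$, and (4.2) follows.

For $\theta\in K_1$, exponentiating and integrating (4.5) gives (4.3), together with
$$\log\frac{p_\theta^n}m=\frac d2\log\frac n{2\pi}-\tfrac12|Z|^2-\varepsilon Q_1(S)-\varepsilon^2Q_2(S)+\tilde O(\varepsilon^3)\quad\text{on }G .$$
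Here $Q_1,Q_2$ are polynomials whose coefficients are continuous in $\theta$. The polynomial $Q_1=\varphi*P_1(Z)$ has only terms of degrees one and three in $S$. So $EQ_1(S)$ is $\varepsilon$ times a continuous function of $\theta$. Also $EQ_2(S)$ converges uniformly to its Gaussian value, and $E|Z|^2=d$. Since $|\log(p_\theta^n/m)|\le C(1+M_n)$, the complement of $G$ contributes negligibly. This proves (4.4). ∎

We now prove the theorem. Put $J_n=n^{d/2}\int e^L\,d\mu_n$. By (2.5),
$$U_n(\theta):=E_\theta\log J_n-\tfrac d2\log(2\pi e)\ge0\ \text{ on }K,\quad\text{with equality }\mu_n\text{-a.e.}$$
At a point of equality, restrict the integral to $B(\theta,2\varepsilon)$ and apply Jensen's inequality. Since $E_\theta L\ge-C$ on that ball, we obtain
$$\mu_n(B(\theta,\varepsilon))\le C\varepsilon^d\qquad\text{for all }\theta.\tag{4.6}$$

The measures in the theorem are the images of $n^{d/2}\mu_n$. By (4.6) they are vaguely relatively compact. Let $\mu$ be a limit along a subsequence. It is supported on $T$ and has uniformly bounded mass on unit balls.

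Take points $\theta_n'\in K$ whose images converge to $x\in T$. Under $P_{\theta_n'}$, (4.1) and (4.6) show that $J_n$ converges in law to
$$\int e^{(u-x)\cdot Z-|u-x|^2/2}\,d\mu(u)=(2\pi)^{d/2}e^{|Z|^2/2}q_\mu(x+Z),$$
where $Z$ is now standard normal. The positive part of $\log J_n$ is uniformly integrable, because $J_n\le Ce^{|Z|^2/2}$ on $G$ and $\log J_n\le C(1+\log n+M_n)$ always. If $\mu$ were zero, this would force $U_n(\theta'_n)\to-\infty$, which is impossible.

Thus the rescaled measures put mass bounded away from zero on some fixed ball. By Jensen's inequality, $\log J_n$ is at least a constant plus an average of $L$ over that ball. This average is bounded in $L^2$, so $\log J_n$ is uniformly integrable and $U_n(\theta_n')\to U_\mu(x)$.

It follows that $U_\mu\ge0$ on $T$. If $x\in\operatorname{supp}\mu$, we can choose $\theta_n'$ with $U_n(\theta_n')=0$, and so $U_\mu(x)=0$. By Theorem 1, $\mu=\mu_T$. ∎

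## 5. Proof of Theorem 3

### 5.1. A variational formula and the boundary layer

For a finite measure $\mu$ on $K$ let
$$F_n(\mu)=\int\{D(p_\theta^n\|m_\mu)-c_n+1\}\,d\mu .$$
For a prior $w$ and $s>0$ we have $F_n(sw)=s\{R_n(w)-c_n-\log s+1\}$. Maximizing over $s$ and $w$ gives
$$N_n=F_n(\mu_n)=\max_\mu F_n(\mu).$$
Put $r_\mu=m_\mu/m$. For measures of bounded mass, which include $\mu_n$ by (4.6), formula (4.4) gives
$$F_n(\mu)=\int_{K_2}E_\theta\Psi(r_\mu)\,dV+\varepsilon^2\int b\,d\mu+o(\varepsilon^2).\tag{5.1}$$
Let $\hat t=\int(\rho/\varepsilon)\,d\Pi$ be the posterior mean of the rescaled depth. Applying (3.5) with $s=g(\hat t)$, we get
$$\begin{aligned}F_n(\mu)={}&\int_{K_2}E_\theta g(\hat t)\,dV-\int E_\theta\log g(\hat t)\,d\mu+\varepsilon^2\int b\,d\mu\\&-\int_{K_2}E_\theta\Lambda(r_\mu,g(\hat t))\,dV+o(\varepsilon^2).\end{aligned}\tag{5.2}$$
By (4.2), all moments of $\hat t-\rho(\theta)/\varepsilon$ are bounded. Hence, for every $a$,
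$$|E_\theta g(\hat t)-1_K(\theta)|+1_K(\theta)|E_\theta\log g(\hat t)|\le C_a(1+|\rho(\theta)|/\varepsilon)^{-a}.\tag{5.3}$$

Call $\sigma\in\partial K$ *regular* if the boundary is differentiable there. Almost every boundary point is regular. At such a point $\rho(\sigma+\varepsilon v)/\varepsilon$ converges, locally uniformly in $v$, to the signed $I(\sigma)$-distance from $v$ to the tangent plane. Write $\theta_n\to(\sigma,t)$ if $\sigma$ is regular, $\theta_n=\sigma+O(\varepsilon)$ and $\rho(\theta_n)/\varepsilon\to t$.

**Lemma 4.** *Suppose that $|f_n|\le C(1+|\rho|/\varepsilon)^{-2}$ on $K_2$, and that $f_n(\theta_n)\to f(\sigma,t)$ whenever $\theta_n\to(\sigma,t)$ with $t\ne0$. Then*
$$\varepsilon^{-1}\int_{K_2}f_n\,dV\to\int_{\partial K}\int f(\sigma,t)\,dt\,dA(\sigma).$$

*Proof.* Away from $\partial K$ we have $f_n=O(\varepsilon^2)$. Near $\partial K$, use a partition of unity and coordinates $\theta=(z,\gamma(z)+\varepsilon s)$, where $\gamma$ is the Lipschitz graph function. Then $|\rho|\ge c\varepsilon|s|$. For almost every $z$ we have $\rho/\varepsilon\to\beta(z)s$, where $\beta(z)>0$ and $dA=j\,dz/\beta$. Dominated convergence in $(z,s)$ gives the result. ∎

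Call a sequence of measures on $K$ *layered* if it satisfies (4.6), converges weakly to $V|_K$, and satisfies
$$\varepsilon^{-1}\int\psi(\theta,\rho/\varepsilon)\,d\mu\to\int_{\partial K}\int\psi(\sigma,x)\,d\nu(x)\,dA(\sigma)\tag{5.4}$$
for all continuous $\psi$ with compact support.

The sequence $\mu_n$ is layered. To see this, take a smooth probability density $k$ with compact support. For a function $h$ on $K$ we have $\int h\,d\mu_n=\int f_n\,dV$, where
$$f_n(\theta)=\frac1{j(\theta)\varepsilon^d}\int k\Big(\frac{\theta'-\theta}\varepsilon\Big)h(\theta')\,d\mu_n(\theta').$$
If $h$ is fixed and continuous, $f_n$ is bounded, and Theorem 2 with $T=\mathbb R^d$ gives $f_n\to h1_K$ off $\partial K$. This proves weak convergence. If $h=\psi(\theta,\rho/\varepsilon)$, apply Theorem 2 at a regular point, where $T$ is a half-space. The hypothesis of Lemma 4 then holds, with $f(\sigma,\cdot)$ the convolution of $\psi(\sigma,\cdot)\nu$ with a probability density. This proves (5.4).

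### 5.2. The term of order $n^{-1/2}$

Let $\theta_n\to(\sigma,t)$, and let $\xi$ be standard normal on $\mathbb R$. By (4.2) and (4.3), $\hat t$ converges to $t+\xi$ in law and with all moments. Thus $Eg(\hat t)\to\varphi*g(t)$ and $E\log g(\hat t)\to U(t)$. Since $\int(\varphi*1_+-1_+)=0$, Lemma 4 gives
$$\int_{K_2}E_\theta g(\hat t)\,dV=V(K)+\varepsilon\kappa_1A(\partial K)+o(\varepsilon).$$

Let $f_n(\theta)$ be the supremum of the negative part of $E_{\theta'}\log g(\hat t)$ over $\theta'\in K\cap B(\theta,\varepsilon)$, or zero if that set is empty. Because $U\ge0$ on $[0,\infty)$, Lemma 4 applies with limit zero. By (4.6),
$$-\int E_\theta\log g(\hat t)\,d\mu_n\le C\int f_n\,dV=o(\varepsilon).$$
Since $\Lambda\ge0$, (5.2) gives $N_n\le V(K)+\varepsilon\kappa_1A(\partial K)+o(\varepsilon)$.

For the lower bound take $d\mu=f(\rho/\varepsilon)\,dV$ with $f$ a profile. Then $r_\mu=\int f(\rho/\varepsilon)\,d\Pi$ is bounded. It converges in law to $\varphi*f(t+\xi)$ when $\theta_n\to(\sigma,t)$. By (4.2) and the Hölder continuity of $\Psi$, Lemma 4 applies to $E_\theta\Psi(r_\mu)-1_K$. So (5.1) gives
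$$F_n(\mu)=V(K)+\varepsilon\,\kappa(f\,dx)A(\partial K)+o(\varepsilon).$$
Together with (3.6) this proves (2.3). The choice $f=1_+$ gives $\mu=V(K)w^*$ and proves the statement about Jeffreys' prior.

### 5.3. The term of order $1/n$

Now let $\partial K$ be smooth. Choose $\delta>0$ so that the collar $\{|\rho|\le4\delta\}$ lies in $K_1$ and $\rho$ is smooth on it.

**Lemma 5.** *Let $h$ be $g$ or $\log g$, and put $\bar h=\varphi*h$. If $t=\rho(\theta)/\varepsilon$ satisfies $|t|\le\lambda^3$, then*
$$E_\theta h(\hat t)=\bar h(t)-\varepsilon\Big\{H(\theta)\bar h'(t)+\frac{\tau(\theta)}{12}\bar h'''(t)\Big\}+\tilde O(\varepsilon^2).$$

*Proof.* Let $e$ and $\rho''$ be the gradient and coordinate Hessian of $\rho$ at $\theta$, so that $|e|=1$. For $|\rho(\theta)|<3\delta$, (4.3) gives on $G$
$$\hat t=t+e\cdot Z+\varepsilon P(S)+\tilde O(\varepsilon^2),\tag{5.5}$$
where
$$P(S)=S_2[e,Z]+\tfrac12\mathsf B[e,Z,Z]+\tfrac12\rho''[Z,Z]+\text{const}(\theta).$$
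Hence
$$Eh(\hat t)=Eh(t+e\cdot Z)+\varepsilon E\{h'(t+e\cdot Z)P(S)\}+\tilde O(\varepsilon^2).$$

We apply Lindeberg's method, replacing the summands one at a time by Gaussian ones with the same covariance. For a smooth function with polynomially bounded derivatives this changes the expectation by $\tilde O(\varepsilon)$. Retaining the cubic Taylor term, and applying that estimate to $h'''$, gives
$$Eh(t+e\cdot Z)=\bar h(t)+\tfrac16\varepsilon\tau\bar h'''(t)+\tilde O(\varepsilon^2).$$

For Gaussian $S$ and $\xi=e\cdot Z$ we have $E(P\mid\xi)=\alpha+\beta(\xi^2-1)$, where $\alpha=EP$ and
$$\beta=\gamma+\tfrac12\mathsf B[e,e,e]+\tfrac12\rho''[e,e],\qquad\gamma=E(\partial_e^2\log p_\theta\;\partial_e\log p_\theta).$$
Therefore $E\{h'(t+\xi)P\}=\alpha\bar h'(t)+\beta\bar h'''(t)$.

The third Bartlett identity gives $\mathsf B[e,e,e]=-3\gamma-\tau$. Differentiating $\nabla\rho^{\mathsf T}I^{-1}\nabla\rho=1$ gives $2\rho''[e,e]=\partial_eI[e,e]=2\gamma+\tau$. Thus $\beta=-\tau/4$, and the total coefficient of $\bar h'''$ is $\tau/6-\tau/4=-\tau/12$.

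It remains to identify the continuous function $\alpha$. The measure $V(d\theta)\,E_\theta\Pi(d\theta')$ on $K_2\times K_2$ is symmetric. Hence, for smooth $\psi$ supported in $\{|\rho|<\delta\}$, integrals against it satisfy
$$\iint\psi(\theta)\{\rho(\theta')-\rho(\theta)\}=-\frac12\iint\{\psi(\theta')-\psi(\theta)\}\{\rho(\theta')-\rho(\theta)\}.$$
By (5.5) the left side is $\varepsilon^2\int\psi\alpha\,dV+o(\varepsilon^2)$. Under $E_\theta\Pi$, the variable $u$ converges to $N(0,2\,\mathrm{Id})$ with all moments. So the right side is $-\varepsilon^2\int\langle\nabla\psi,\nabla\rho\rangle\,dV+o(\varepsilon^2)$, with the Fisher inner product. Hence $\alpha=\Delta\rho=-H$. ∎

In normal coordinates, $dV=\{1-H\rho+O(\rho^2)\}\,d\rho\,dA$. For $\bar g=\varphi*g$ we have
$$\int(\bar g-1_+)=\kappa_1,\qquad\int t\,(\bar g-1_+)\,dt=-\kappa_2,\qquad\int\bar g'=1,\qquad\int\bar g'''=0 .$$
By (5.3), the region $|t|>\lambda^3$ contributes negligibly. Lemma 5 therefore gives
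$$\int_{K_2}E_\theta g(\hat t)\,dV=V(K)+\varepsilon\kappa_1A(\partial K)+\varepsilon^2(\kappa_2-1)\int_{\partial K}H\,dA+o(\varepsilon^2).$$

A layered sequence puts mass $O(\varepsilon)$ on each shell of thickness $\varepsilon$ in the collar. So (5.4) extends to the rapidly decaying functions $HU'$ and $\tau U'''$. Lemma 5 and (3.4) then give
$$-\int E_\theta\log g(\hat t)\,d\mu=-\int U(\rho/\varepsilon)\,d\mu+\varepsilon^2\int_{\partial K}(H+\kappa_3\tau)\,dA+o(\varepsilon^2).$$
Substituting in (5.2), we find that every layered sequence satisfies
$$\begin{aligned}F_n(\mu)={}&V(K)+\varepsilon\kappa_1A(\partial K)+\varepsilon^2\Gamma+o(\varepsilon^2)\\&-\int U(\rho/\varepsilon)\,d\mu-\int_{K_2}E_\theta\Lambda(r_\mu,g(\hat t))\,dV.\end{aligned}\tag{5.6}$$
The last two integrals are nonnegative. Taking $\mu=\mu_n$ proves the upper bound in (1.1).

For the lower bound we construct a layered sequence for which both integrals are $o(\varepsilon^2)$. Let $\chi$ be smooth with values in $[0,1]$, equal to 1 on $(-\infty,\delta]$ and to 0 on $[2\delta,\infty)$. Let $A_s$ be surface measure on $\{\rho=s\}$, and put
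$$\mu=\varepsilon\sum_ia_i\chi(\varepsilon x_i)A_{\varepsilon x_i}+(1-\chi(\rho))V .$$
This sequence is layered, because the translates of $\nu$ converge to Lebesgue measure. Since $U(x_i)=0$ and $U$ decays rapidly, $\int U(\rho/\varepsilon)\,d\mu$ is negligible.

It remains to bound $\Lambda=\Lambda(r_\mu,g(\hat t))$. The log likelihood has Lipschitz constant $M_n$, so the posterior density, and hence $r_\mu$, is at most $C(1+M_n)^d$. Also $|\log g(\hat t)|\le Cn$. Thus the complement of $G$ contributes negligibly. If $|\rho(\theta)|\ge3\delta$, then on $G$ both $r_\mu$ and $g(\hat t)$ differ negligibly from $1_K(\theta)$, and $\Lambda$ is negligible.

Suppose that $|\rho(\theta)|<3\delta$ and that $G$ holds. In (4.3), replace the coordinate $t+e\cdot u$ by $x=\rho(\theta')/\varepsilon$, which differs from it by $\frac12\varepsilon\rho''[u,u]+\tilde O(\varepsilon^2)$. Integrate out the other coordinates and use (5.5). The posterior density of $x$ in the collar is then
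$$\pi(x)=\varphi(x-\hat t)\{1+\varepsilon P_3(x-\hat t,S)+\tilde O(\varepsilon^2)\}+O(e^{-c\lambda^4}),$$
where $P_3$ is a polynomial with bounded coefficients. By the definition of $\mu$,
$$r_\mu=\int\chi(\varepsilon x)\pi(x)\,d\nu(x)+\int(1-\chi(\rho))\,d\Pi .$$
There are three cases.

1. If $\hat t<-\lambda$, then $r_\mu$, $g(\hat t)$ and $\Lambda$ are negligible.

2. If $|\hat t|\le\lambda$, then $g(\hat t)\ge e^{-C\lambda^2}$, and so $r_\mu=g(\hat t)\{1+\tilde O(\varepsilon)\}$. By (3.5), $\Lambda=\tilde O(\varepsilon^2)$. This case requires $\rho(\theta)=\tilde O(\varepsilon)$, so its total contribution is $\tilde O(\varepsilon^3)$.

3. If $\hat t>\lambda$, then $g(\hat t)-1$ is negligible. Up to a negligible error,
$$r_\mu-1=\int\chi(\varepsilon x)\pi(x)\{d\nu(x)-dx\}.$$
Expand $\chi$ at $\varepsilon\hat t$. The leading term is $\chi(\varepsilon\hat t)(g(\hat t)-1)$. The term of order $\varepsilon$ is a combination of the integrals $\int(x-\hat t)^i\varphi(x-\hat t)\{d\nu-dx\}$, which tend to zero uniformly over $\hat t>\lambda$. Thus $\Lambda\le o(\varepsilon^2)(1+|S|)^C$.

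The last integral in (5.6) is therefore $o(\varepsilon^2)$. Since $N_n\ge F_n(\mu)$, Theorem 3 is proved. ∎

*Proof of the corollary.* The second statement is (5.4) combined with $N_n\to V(K)$. For $w=w^*$ the first statement is part of Theorem 3.

For any other $w$, (4.4) gives $R_n(w)=c_n-D(m_w\|m)+o(1)$. Drawing a point from $\Pi$ maps $m$ to $V|_{K_2}$. By (4.2), it maps $m_w$ to a law that converges weakly to $w$. Data processing and lower semicontinuity give
$$\liminf D(m_w\|m)\ge D(w\|w^*)-\log V(K).$$
Hence $\liminf\{R_n-R_n(w)\}\ge D(w\|w^*)>0$. ∎

## 6. Proof of Theorem 4

For compact $T$ put $N(T)=\mu_T(\mathbb R^d)=\int q_T$. By sufficiency of the sample mean and Section 3.2, $(2\pi e)^{d/2}e^{R_n}=N(\sqrt nK)$. Every least favorable prior is $\mu_{\sqrt nK}$, rescaled and normalized, so it is unique.

*Part (i).* We use an approximate form of a relation from the algebra of polytopes; compare Pukhlikov and Khovanskii (1992). Let $K$ have $l$ vertices, and let $C_v$ be the intersection of the facet half-spaces through the vertex $v$. By compactness there is $c>0$ such that, for every $z\in K$, the set $K$ agrees with some $C_v$ in $B(z,c)$.

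For $0\le h\le1$ and a set $J$ of vertices, put
$$Q_J=\{t+(l-|J|)h\}K+h\sum_{v\in J}v .$$
If $v\notin J$, then $Q_J$ and $Q_{J\cup\{v\}}$ have the same tangent cone, with the same apex, at the vertex corresponding to $v$.

Let $t$ be large, and let $y$ lie within $ct/4$ of $tK$. There is then a vertex $v$ such that $Q_J$ and $Q_{J\cup\{v\}}$ agree in $B(y,ct/2)$ for every $J$ not containing $v$. Pairing these terms and applying (2.1) gives
$$\sum_J(-1)^{|J|}q_{Q_J}(y)=O(e^{-c'\sqrt t}).$$
For other $y$, each term has Gaussian decay in the distance from $y$ to $tK$. Integrate over $y$ and use the translation invariance of $N$. The result is that the $l$th difference of $t\mapsto N(tK)$ with step $h$ is $O(e^{-c''\sqrt t})$, uniformly in $h$.

Whitney's (1957) theorem states that a continuous function on an interval, all of whose $l$th differences are bounded by $\eta$, is within $C_l\eta$ of a polynomial of degree less than $l$. It provides polynomials $p_i$ with $N(tK)=p_i(t)+O(e^{-c''\sqrt i})$ on $[i,i+2]$. Comparing them on the overlaps gives
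$$|p_{i+1}(t)-p_i(t)|\le Ce^{-c''\sqrt i}(1+|t-i|)^l\qquad\text{for all }t .$$
Thus $p_i$ converges to a polynomial $P_K$, and $N(tK)=P_K(t)+O(e^{-c''\sqrt t/2})$. Theorem 3 identifies its degree and its two leading coefficients.

*Part (ii).* It suffices to show that if $B(0,r)\subset T$, then $\operatorname{supp}\mu_T$ meets $B(0,Cr^{-1/3})$. For bounded $r$ this follows from Lemma 1. For large $r$ we use a test function of the kind familiar from linear programming bounds on covering radii.

Take a real, nonzero Schwartz function $h$ with $\hat h$ supported in $B(0,\frac12)$. Put $\psi(x)=(s_0^2-|x|^2)h(x)^2$, with $s_0$ so large that $\int\psi>0$, and put $\psi_k(x)=\psi(kx)e^{-|x|^2/4}$.

Completing the square shows that $e^{i\xi\cdot x-|x|^2/4}$ is the convolution of $\varphi$ with a function of modulus $2^{d/2}e^{|\xi|^2-|y|^2/2}$. Since $\hat\psi$ is supported in the unit ball, $\psi_k=\varphi*\zeta$ with $|\zeta(y)|\le Ce^{k^2-|y|^2/2}$. By (2.2),
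$$\Big|\int\psi_k\,d\mu_T-\int\psi_k\,dx\Big|=\Big|\int\zeta\,(q_T-1)\Big|\le Ce^{k^2-cr^{2/3}}.$$
Take $k^2=cr^{2/3}/2$. Since $\int\psi_k\,dx\sim k^{-d}\int\psi$, we get $\int\psi_k\,d\mu_T>0$ for large $r$. But $\psi_k\le0$ outside $B(0,s_0/k)$, so this ball meets the support. ∎

## 7. Interpretations

### 7.1. Channel capacity

Clarke and Barron interpreted $R_n$ as the capacity of a channel with one sender and $n$ cooperating receivers. By Corollary 1, under Conditions 1–3, the sender improves on Jeffreys' input by arranging a fraction of order $n^{-1/2}$ of the signals in layers along the boundary of the input set. In Fisher units, the limiting positions and relative weights of these layers are the same for all such channels.

Consider also a Gaussian vector channel with noise level $\sigma$, a fixed gain matrix, and a peak constraint on each input coordinate. Its noiseless outputs form a convex polytope in the range of the matrix. The proof of Theorem 4 applies with $t=1/\sigma$. Hence finitely many numbers determine the capacity to all orders in $\sigma$. For a box with sides $L_1,\dots,L_d$, the polynomial is $\prod_i(L_it+2\kappa_1)$.

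### 7.2. Universal source coding

The quantity $R_n$ is also the minimax redundancy, and $e^{R_n}$ may be read as the effective number of distinguishable sources. Formula (1.1) shows which features of a model this number records. For two normal means we have $b=\tau=0$, and the Gauss–Bonnet formula gives, for a smooth planar domain,
$$2\pi e\cdot e^{R_n}=n\,\mathrm{area}(K)+\kappa_1\sqrt n\,\mathrm{length}(\partial K)+2\pi\kappa_2\,\chi(K)+o(1).$$
Here $\chi(K)$ is the number of components minus the number of holes.

### 7.3. Reference priors

Theorem 2 supports Jeffreys' rule in the interior. There, the exact solution of Bernardo's problem is asymptotically uniform in Fisher volume even on the scale of the posterior. At the boundary the two differ. Under Conditions 1–3, Corollary 1 shows that every fixed prior loses at least order $n^{-1/2}$ in information, and that Jeffreys' prior loses exactly this order.

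Three questions are not settled here. We require $K$ to lie inside $\Omega$, which excludes faces where the Fisher information diverges, as in the full multinomial simplex. Theorem 4(ii) gives only the lower half of the prediction of Abbott and Machta, and only for normal means. Finally, we do not know whether (1.1) continues in powers of $n^{-1/2}$ when the boundary is curved.

## References

Abbott, M.C. and B.B. Machta (2019). A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit. *J. Stat. Phys.* **176**, 214–227.

arXiv:2612.08808 (2026). Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel.

arXiv:2612.10235 (2026). Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow.

Berger, J.O., J.M. Bernardo and M. Mendoza (1989). On priors that maximize expected information. In: *Recent Developments in Statistics and Their Applications.* Freedom Academy, Seoul.

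Bernardo, J.M. (1979). Reference posterior distributions for Bayesian inference. *J. Roy. Statist. Soc. Ser. B* **41**, 113–147.

Clarke, B.S. and A.R. Barron (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory* **36**, 453–471.

Clarke, B.S. and A.R. Barron (1994). Jeffreys' prior is asymptotically least favorable under entropy risk. *J. Statist. Plann. Inference* **41**, 37–60.

Dowty, J.G. (2015). Higher-order asymptotics for the parametric complexity. arXiv:1510.00112.

Firdaus, I.M.T.H., L. Barletta and A. Dytso (2026). An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel. arXiv:2612.01667.

Haussler, D. (1997). A general minimax result for relative entropy. *IEEE Trans. Inform. Theory* **43**, 1276–1280.

Jiang, W. and C.-H. Zhang (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37**, 1647–1684.

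Kac, M. (1966). Can one hear the shape of a drum? *Amer. Math. Monthly* **73**, 1–23.

Kemperman, J.H.B. (1974). On the Shannon capacity of an arbitrary channel. *Indag. Math.* **77**, 101–115.

McKellips, A.L. (2004). Simple tight bounds on capacity for the peak-limited discrete-time channel. In: *Proc. IEEE Internat. Symp. Inform. Theory*, 348.

Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

Pukhlikov, A.V. and A.G. Khovanskii (1992). Finitely additive measures of virtual polytopes. *Algebra i Analiz* **4**, 161–185.

Scholl, H.R. (1998). Shannon optimal priors on independent identically distributed statistical experiments converge weakly to Jeffreys' prior. *Test* **7**, 75–94.

Smith, J.G. (1971). The information capacity of amplitude- and variance-constrained scalar Gaussian channels. *Inform. Control* **18**, 203–219.

Takeuchi, J. and A.R. Barron (2024). Asymptotically minimax regret by Bayes mixtures. arXiv:2406.17929.

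Whitney, H. (1957). On functions with bounded $n$th differences. *J. Math. Pures Appl.* **36**, 67–95.

Xie, Q. and A.R. Barron (1997). Minimax redundancy for the class of memoryless sources. *IEEE Trans. Inform. Theory* **43**, 646–657.

Zhang, Z. (1994). *Discrete Noninformative Priors.* Ph.D. dissertation, Yale University.
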